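# Tight Computational Limits of Regularity-Aware Stochastic MGDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-gradient descent algorithm (MGDA) moves along a conflict-avoidant (CA) direction, which in general is only $1/2$-Hölder in the gradients. Huang and Chen showed that it is Lipschitz, with a constant of order $\mu^{-1}$, when the MGDA subproblem has reduced curvature at least $\mu$. Their method tests this curvature at each iterate. We determine how far any such test can be improved. Consider matrices with curvature at least $\mu$ whose true pointwise Lipschitz constant is at most $2$. We give a polynomial-time test that certifies the constant $O(M\mu^{-1/4})$ for $M$ objectives, and we prove that the exponent $1/4$ is optimal unless $\mathsf P=\mathsf{NP}$. In particular, it is NP-hard to tell the Lipschitz regime from the Hölder regime. The same exponent governs adaptive batch sizes. On these instances, polynomial-time rules can guarantee direction error $\delta$ with about $\min\{\mu^{-1/2}\delta^{-2},\delta^{-4}\}$ samples, and need that many unless $\mathsf{NP}\subseteq\mathsf{BPP}$. With an extra factor $2^{O(M)}$ in running time, about $\delta^{-2}$ samples suffice.

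## I. Introduction

Multi-objective learning (MOL) fits one model to several losses, as in multi-task learning [2]. Given a training sequence $S$ and losses $f_{z,m}$ for $z\in S$ and $m\in[M]$, where $M\ge2$, the empirical problem is

$$\min_{x\in\mathbb R^p}F_S(x):=\frac1{|S|}\sum_{z\in S}F_z(x),\qquad F_z:=(f_{z,1},\dots,f_{z,M})^\top .$$

MGDA [3], [4] maps the gradient matrix $Q=\nabla F_S(x)$ to a direction $d_Q$ that conflicts with no objective. Its stochastic version, SMG [5], sees only a mini-batch estimate of $Q$. The batch size needed to approximate $d_Q$ therefore depends on the continuity of $Q\mapsto d_Q$. Error $\delta$ calls for about $\delta^{-2}$ samples under a Lipschitz bound, and about $\delta^{-4}$ under the general $1/2$-Hölder bound [6], [7].

Huang and Chen [1] proposed deciding between the two regimes at run time. Their method, MoRe, computes the reduced curvature $\rho(Q)$ of the subproblem and compares it with a threshold. They prove a per-iterate CA guarantee for $M=2$ and leave larger $M$ open.

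Large curvature is sufficient for regularity, but it is not necessary. For example, two equal gradients have $\rho(Q)=0$, yet their CA direction moves no more than the gradients do. This raises two questions. How much of the true regularity can an efficient test detect? How many samples can it save while preserving a per-iterate guarantee? We answer both with matching exponents.

### A. Related work

**Stochastic MOL.** With linearly growing batches, SMG and MoRe reach squared Pareto stationarity $\widetilde O(T^{-1})$ in $T$ iterations [1], [8]. Per-iterate CA guarantees appear in [1], [7], [9], with batch sizes fixed in advance. The adaptive rules of [10], [11] choose batch sizes from the gradient variances and the norm of the direction. These works do not study how well the sensitivity of the subproblem can be detected.

**Hardness of sensitivity analysis.** Our pointwise Lipschitz constant is the MGDA analogue of the Hoffman modulus of a solution map [12]. Several global constants are known to be hard to approximate, including condition measures of linear programs [13], [14] and Lipschitz constants of ReLU networks [15]. The closest result is by Li, Liu and You [16]. They prove APX-hardness for the Lipschitz constant of a multi-parametric quadratic program, and one of their reductions passes through a ReLU network. Encoding such networks in quadratic programs also appears in [17], and we use the same idea. Our reduction must additionally keep the negative instances stable under perturbations of every entry and of every size, while maintaining a prescribed curvature. It yields a gap with the optimal exponent.

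**Computation versus samples.** Blanc et al. [18] derive trade-offs between time and samples from NP-hardness in PAC learning. Our trade-off concerns stopping rules. Its statistical step uses Le Cam's two-point method and a standard change-of-measure bound on bias; see [19].

### B. Our contributions

**A sharper regularity test.** We probe the optimal value of the subproblem with $2M$ linear perturbations. If the true constant is $\kappa$ and $\rho(Q)\ge\mu$, this certifies a constant of order $M\sqrt\kappa\,\mu^{-1/4}$ (Theorem 1). The bound in [1] is of order $\mu^{-1}$.

**A matching lower bound.** Among matrices with $\rho(Q)\ge\mu$, it is NP-hard to distinguish $\kappa\le2$ from $\kappa>\mu^{-1/4+\eta}$, for every $\eta>0$ (Theorem 2).

**The batch-size exponent.** The test gives a per-iterate CA guarantee for every $M$, with a batch size that adapts to the instance (Theorem 3). Under standard complexity assumptions, no efficient rule has a better exponent on the instances with $\kappa\le2$ (Theorem 4). Table I summarizes the results.

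**Table I.** Guarantees on matrices with $\kappa\le2$ and $\rho\ge\mu$. The perturbation radius is $\epsilon\le\sqrt\mu$, and batch sizes are for $\mu=\delta^\gamma$ with $0<\gamma\le4$. Logarithms and powers of $M$ are omitted. The first two batch sizes are those implied by the cited continuity bounds.

| Method | Certified constant | Batch size | Time |
|---|---|---|---|
| Hölder bound [7], [1, Lem. 2] | $\epsilon^{-1/2}$ | $\delta^{-4}$ | polynomial |
| Curvature test [1, Lem. 1] | $\mu^{-1}$ | $\mu^{-2}\delta^{-2}$ | polynomial |
| **Probing test, Thms. 1, 3** | $\mu^{-1/4}$ | $\mu^{-1/2}\delta^{-2}$ | polynomial |
| **Lower bound, Thms. 2, 4** | $\mu^{-1/4+\eta}$ | $\mu^{-1/2}\delta^{-2+\eta}$ | any polynomial |
| **Exact test, Lem. 2, Thm. 3** | $2$ | $\delta^{-2}$ | $2^{O(M)}\cdot$ polynomial |

## II. Problem Setup

For $Q=[q_1,\dots,q_M]\in\mathbb R^{p\times M}$, write $\|Q\|_c:=\max_m\|q_m\|$. This norm is within a factor $\sqrt M$ of the spectral and Frobenius norms, so the choice among them does not affect our exponents. Let $\Delta^M$ be the probability simplex. All inputs to algorithms are rational.

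### A. The CA direction and its regularity

Let $g_Q$ be the minimum-norm point of $\{Q\lambda:\lambda\in\Delta^M\}$. The CA direction is $d_Q:=-g_Q$, and we write $r_Q:=\|g_Q\|$. The reduced curvature of [1] is

$$\rho(Q):=\min\{\|Qv\|^2:\ \mathbf 1^\top v=0,\ \|v\|=1\}.$$

**Definition 1 (Pointwise regularity).** The modulus of continuity and the Lipschitz constant at $Q$ are

$$\omega_Q(\epsilon):=\sup_{\|Q'-Q\|_c\le\epsilon}\|d_{Q'}-d_Q\|,\qquad \kappa(Q):=\sup_{\epsilon>0}\frac{\omega_Q(\epsilon)}{\epsilon}.$$

**Definition 2 (Regularity test).** A test is an algorithm that accepts or rejects triples $(Q,\epsilon,\ell)$ with $\|Q\|_c\le1$ and $\epsilon,\ell>0$. It is *sound* if it accepts only when $\omega_Q(\epsilon)\le\ell\epsilon$. When a sound test accepts, we say that it *certifies* $\ell$.

By [1, Lemma 1], the check $\rho(Q)\ge\mu$ in MoRe certifies $\ell=O(M/\mu)$ at small radii.

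### B. Adaptive batch sizes

Fix an iterate $x$. A *gradient law* is a finitely supported distribution, with rational probabilities, on rational matrices satisfying $\|\cdot\|_c\le1$. It models $\nabla F_z(x)$ for $z$ uniform in $S$. We denote its mean by $\bar Q$.

Every gradient law arises in this way at $x=0$ from losses $f_{z,m}(x)=\sin\langle q_{z,m},x\rangle$. These losses satisfy Assumptions 1–4 of [1].

**Definition 3 (Sampler).** A sampler receives $\delta\in(0,1/2)$ and draws independent matrices from an unknown gradient law. It decides when to stop and returns a vector $\hat d$ with $\|\hat d\|\le1$. We write $|Z|$ for the number of draws.

- It is *accurate* if $\mathbb E\|\hat d-d_{\bar Q}\|^2\le\delta^2$ for every law and every $\delta$.
- It is *efficient* if, at every point in its run, the time used is polynomial in $1/\delta$ and in the bit length of its input and draws so far.

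An accurate sampler also bounds the CA distance $\mathcal E_{\rm ca}:=\|\mathbb E\hat d-d_{\bar Q}\|^2$ of [1], [7] by $\delta^2$. If it is run at each iterate $x_t$ with target $\delta_t$, then conditioning on $x_t$ gives the per-iterate guarantee $\mathcal E_{\rm ca}(t)\le\delta_t^2$.

## III. Limits of Regularity-Aware Stochastic MGDA

We first reduce matrix perturbations to linear perturbations of the subproblem. We then describe the test and the sampler, and state their guarantees together with the lower bounds.

### A. Continuity properties through linear tilts

For a *tilt* $h\in\mathbb R^M$, define

$$J_h(\lambda):=\tfrac12\|Q\lambda\|^2-\langle h,\lambda\rangle,\qquad V(h):=\min_{\lambda\in\Delta^M}J_h(\lambda).$$

Let $\lambda_h$ be a minimizer and put $u_h:=Q\lambda_h$. First-order optimality gives, for all $\lambda\in\Delta^M$,

$$\langle u_h,Q\lambda-u_h\rangle\ge\langle h,\lambda-\lambda_h\rangle,\qquad J_h(\lambda)-V(h)\ge\tfrac12\|Q\lambda-u_h\|^2. \tag{1}$$

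Thus $u_h$ is unique and $u_0=g_Q$. Set $T_Q(\tau):=\sup_{\|h\|_\infty\le\tau}\|u_h-g_Q\|$.

**Lemma 1 (Tilts and matrix perturbations).** For all $Q$ and all $\epsilon,\tau>0$:

(a) $\omega_Q(\epsilon)^2\le\epsilon(2r_Q+\epsilon)$.

(b) $\omega_Q(\epsilon)\le\epsilon+T_Q\big(\epsilon(r_Q+\epsilon)\big)$.

(c) If $r_Q>0$, then $T_Q(\tau)\le\omega_Q(2\tau/r_Q)$.

Part (a) is the Hölder bound of [1], [7] with a local constant. Parts (b) and (c) allow both the test and the reduction to work with tilts alone.

**Lemma 2 (Exact test).** Whether $\omega_Q(\epsilon)\le\ell\epsilon$ can be decided in time $2^{O(M)}$ times a polynomial in the input length.

### B. The probing test and the sampler

The test measures the second difference of $V$ along each coordinate. It solves $2M+1$ convex quadratic programs, each of which can be solved exactly in polynomial time [20].

> **Algorithm 1: Probing test** on input $(Q,\epsilon,\ell)$
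> 1. If $\epsilon\ge r_Q$, accept when $\ell\ge2$ and reject otherwise.
> 2. Otherwise, choose a rational $t\in[2Mr_Q\epsilon,\,3Mr_Q\epsilon]$.
> 3. Compute $D:=\max_m\{2V(0)-V(te_m)-V(-te_m)\}$.
> 4. Accept if and only if $\epsilon+\sqrt{2D}\le\ell\epsilon$.

The sampler enlarges its batch until a test certifies the current estimate. It needs no knowledge of $\kappa(\bar Q)$ or $\rho(\bar Q)$.

> **Algorithm 2: Certified sampler** with target $\delta$ and a sound test
> 1. Set $R:=\lceil\log_2(12/\delta^2)\rceil$ and $H:=\lceil\log_2(16MR/\delta^2)\rceil$.
> 2. For $j=1,\dots,R$:
>    - Set $\epsilon_j:=2^{-j}$, and let $Q_j$ be the mean of $8H\epsilon_j^{-2}$ fresh draws.
>    - If $j=R$ or the test accepts $(Q_j,\epsilon_j,\delta/(2\epsilon_j))$, return $d_{Q_j}$.

### C. Theoretical analysis

All proofs are in Appendix B.

**Theorem 1 (Certified constant).** Algorithm 1 is sound. If $\rho(Q)>0$, it accepts whenever

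$$\ell\ge2+\left(\frac{12Mr_Q\,\omega_Q(6M\epsilon)}{\epsilon\sqrt{\rho(Q)}}\right)^{1/2}. \tag{2}$$

In particular, it accepts whenever $\ell\ge2+9M\sqrt{r_Q\,\kappa(Q)}\,\rho(Q)^{-1/4}$.

On matrices with $\kappa(Q)\le2$ and $\rho(Q)\ge\mu$, the certified constant is therefore $O(M\mu^{-1/4})$. The next theorem shows that this power of $\mu$ is necessary.

**Theorem 2 (Hardness of regularity testing).** For every $\eta>0$ there are an integer $a$ and a polynomial-time algorithm with the following property. The input is a 3-CNF formula $\varphi$ with $N\ge2$ variables and $N$ clauses, together with numbers $0<\mu\le N^{-a}$ and $0<\epsilon\le\sqrt\mu$. The output is a matrix $Q$ with $p,M\le aN$, $\|Q\|_c\le\frac12$ and $\rho(Q)\ge\mu$, such that:

(a) if $\varphi$ is unsatisfiable, then $\kappa(Q)\le2$;

(b) if $\varphi$ is satisfiable, then $\omega_Q(\epsilon)>\mu^{-1/4+\eta}\,\epsilon$.

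Any formula can be padded to have equally many variables and clauses. Hence, unless $\mathsf P=\mathsf{NP}$, no polynomial-time sound test certifies $\mu^{-1/4+\eta}$ on all matrices with $\kappa\le2$ and $\rho\ge\mu$. An extra power of $M$ does not help, because $1/\mu$ may be an arbitrarily large power of $N$.

At $\epsilon=\sqrt\mu$, part (b) reads $\omega_Q(\epsilon)>\epsilon^{1/2+2\eta}$. It is thus NP-hard to distinguish a matrix that is $2$-Lipschitz at every radius from one that nearly attains the worst Hölder exponent at a given radius.

**Theorem 3 (Achievable batch size).** With any sound test, Algorithm 2 is accurate and has $|Z|=O(\delta^{-4}\log(M/\delta))$. Suppose that $\kappa(\bar Q)\le\kappa$, where $\kappa\ge1$. Then each of the following holds with probability at least $1-\delta^2$.

(a) With the probing test, if $\rho(\bar Q)\ge\mu$ for some $\mu\in(0,1]$, then
$$|Z|=O\big(M^2\kappa\,\mu^{-1/2}\delta^{-2}\log(M/\delta)\big).$$

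(b) With the exact test, $|Z|=O\big(\kappa^2\delta^{-2}\log(M/\delta)\big)$.

The sampler in (a) is efficient. For the lower bound, fix $\gamma\in(0,4]$ and $\eta>0$. Let $\mathcal C_\delta$ be the set of gradient laws with

$$\kappa(\bar Q)\le2,\qquad\rho(\bar Q)\ge\delta^\gamma,\qquad p,M\le\delta^{-\eta},$$

and put $K_\delta:=\delta^{-2-\gamma/2+\eta}$.

**Theorem 4 (Necessary batch size).** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and consider any efficient sampler.

(a) If it is accurate, then for arbitrarily small $\delta$ there is a law in $\mathcal C_\delta$ on which $\Pr(|Z|>K_\delta)\ge\frac12$.

(b) Suppose only that $\mathcal E_{\rm ca}\le\delta^2$ for every law and every $\delta$. Then for arbitrarily small $\delta$ there is a law in $\mathcal C_\delta$ on which $\mathbb E\|\hat d-d_{\bar Q}\|^2>\delta^2$ or $\Pr(|Z|>K_\delta)>\delta^2$.

Under the randomized exponential time hypothesis (ETH), both statements remain true if the running time is allowed an extra factor $2^{o(M)}$.

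The exponent $2+\gamma/2$ matches Theorem 3(a). At $\gamma=4$ it corresponds to a squared error of order $|Z|^{-1/2}$, which is the rate in [1, Theorem 2]. For many objectives, no efficient rule can certify a better exponent, even on instances whose true rate is $|Z|^{-1}$. The bound covers every way of forming $\hat d$, including switching to a fixed scalarization.

The obstacle is knowing when to stop. On $\mathcal C_\delta$, a fixed batch of size $\widetilde O(\delta^{-2})$ already gives error $\delta$, but an efficient rule cannot always verify this. The growth of $M$ is also necessary: for $M=O(\log(1/\delta))$, Lemma 2 makes the sampler in Theorem 3(b) efficient.

## IV. Conclusion

On well-conditioned MGDA subproblems with curvature at least $\mu$, the efficiently certifiable Lipschitz constant improves from order $\mu^{-1}$ to order $\mu^{-1/4}$. Under standard complexity assumptions, this exponent and the resulting batch-size exponent are optimal. With few objectives, an exact test removes the dependence on curvature altogether. Our bounds concern the guarantee at a single iterate and do not restrict the rate of convergence to Pareto stationarity. The best power of $M$ in Theorem 1 remains open.

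## Appendix A. Notation

| Notation | Description |
|---|---|
| $g_Q,\ d_Q,\ r_Q$ | Minimum-norm point, CA direction, and their common norm |
| $\rho(Q),\ \omega_Q,\ \kappa(Q)$ | Reduced curvature, modulus of continuity, pointwise Lipschitz constant |
| $J_h,\ V(h),\ u_h,\ T_Q$ | Tilted objective, its value, its solution, and the modulus under tilts |
| $\epsilon,\ \delta$ | Error in the gradient matrix and target error in the direction |
| $N,\ k,\ L,\ n$ | Formula size, number of stages, gain per stage, number of gates |

## Appendix B. Proof

### A. Proof of Lemma 1

Write $g=g_Q$ and $r=r_Q$. Let $Q'=Q+E$ with $\|E\|_c\le\epsilon$, and write $g':=g_{Q'}=Q'\lambda'$ with $\lambda'\in\Delta^M$. Since $\|E\lambda\|\le\epsilon$ on the simplex, we have $\|g'\|\le r+\epsilon$.

**(a)** Optimality of $g$ gives $\langle g,g-Q\lambda'\rangle\le0$, so $\langle g,g-g'\rangle\le r\epsilon$. By symmetry, $\langle g',g'-g\rangle\le(r+\epsilon)\epsilon$. Adding the two inequalities proves (a).

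**(b)** Put $h:=-E^\top g'$, so that $\|h\|_\infty\le\epsilon(r+\epsilon)$. Optimality of $\lambda'$ gives $\langle g',Q'(\lambda_h-\lambda')\rangle\ge0$, which is

$$\langle g',u_h-Q\lambda'\rangle\ge\langle h,\lambda_h-\lambda'\rangle .$$

Adding the first inequality of (1) at $\lambda=\lambda'$ gives $\langle g'-u_h,u_h-Q\lambda'\rangle\ge0$. Substituting $Q\lambda'=g'-E\lambda'$ yields

$$\|g'-u_h\|^2\le\langle g'-u_h,E\lambda'\rangle .$$

Hence $\|g'-u_h\|\le\epsilon$, and (b) follows from the triangle inequality.

**(c)** Let $\|h\|_\infty\le\tau$. Since $\|u_h\|\ge r>0$, we may define

$$q_m':=q_m-\big(h_m-\langle h,\lambda_h\rangle\big)\frac{u_h}{\|u_h\|^2}.$$

Then $\|Q'-Q\|_c\le2\tau/r$ and $Q'\lambda_h=u_h$. The first inequality of (1) at $\lambda=e_m$ says that $\langle q_m',u_h\rangle\ge\|u_h\|^2$ for every $m$. Therefore $g_{Q'}=u_h$, which proves (c). ∎

### B. Proof of Lemma 2

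A vector $u$ equals $g_{Q+E}$ exactly when some $\lambda\in\Delta^M$ satisfies

$$u=(Q+E)\lambda,\qquad\langle q_m+Ee_m,u\rangle\ge\|u\|^2\quad(m\in[M]). \tag{3}$$

We must decide whether (3) has a solution with $\|E\|_c\le\epsilon$ and $\|u-g_Q\|>\ell\epsilon$. The vector $g_Q$ is rational and computable in polynomial time.

Project each column of $E$ onto $\operatorname{span}\{u,Q\lambda\}$. This does not increase $\|E\|_c$. It also preserves (3), because both $u$ and $E\lambda=u-Q\lambda$ lie in that span. We may therefore take $Ee_m=a_mu+b_mQ\lambda$ for scalars $a_m,b_m$.

The problem is invariant under orthogonal maps that fix the range of $Q$ pointwise. We may therefore also take $u=Q\xi+\zeta w$. Here $w$ is a fixed nonzero rational vector orthogonal to that range, or $w=0$ if the range is $\mathbb R^p$.

Replace the vector equation in (3) by the vanishing of its squared residual. This leaves $O(M)$ polynomial conditions of bounded degree in the $4M+1$ unknowns $(\lambda,a,b,\xi,\zeta)$. Using a new variable $z$ each time, rewrite each condition $f\ge0$ as $f-z^2=0$ and the strict condition $f>0$ as $z^2f-1=0$. Summing the squares of all the equations gives one equation of bounded degree in $O(M)$ unknowns.

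By [21, Theorem 1.1], real feasibility of $m$ polynomial conditions of degree at most $d$ in $v$ unknowns is decidable in time $(md)^{O(v)}$ times a polynomial in the coefficient length. Here this is $2^{O(M)}$ times a polynomial. ∎

### C. Proof of Theorem 1

Write $r=r_Q$. If $\epsilon\ge r$, then $\omega_Q(\epsilon)\le\sqrt3\,\epsilon$ by Lemma 1(a), and both claims hold. Assume from now on that $\epsilon<r$.

**Soundness.** Let $\lambda_0$ minimize $J_0$, and define $\Psi(h):=J_h(\lambda_0)-V(h)$. The function $V$ is a minimum of affine functions, so $\Psi$ is convex. By (1), $\Psi(h)\ge\frac12\|u_h-g_Q\|^2\ge0$. Moreover,

$$\Psi(te_m)+\Psi(-te_m)=2V(0)-V(te_m)-V(-te_m)\le D .$$

Thus $\Psi\le D$ at each point $\pm te_m$, and hence on their convex hull. That hull contains every $h$ with $\|h\|_\infty\le t/M$, so $T_Q(t/M)\le\sqrt{2D}$. Since $\epsilon(r+\epsilon)\le2r\epsilon\le t/M$, Lemma 1(b) gives $\omega_Q(\epsilon)\le\epsilon+\sqrt{2D}$.

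**Acceptance.** Every $h$ satisfies $V(h)\ge V(0)-\langle h,\lambda_h\rangle$. Apply this at $h=\pm te_m$, and call the minimizers $\lambda_\pm$. Since $\mathbf 1^\top(\lambda_+-\lambda_-)=0$,

$$2V(0)-V(te_m)-V(-te_m)\le t\,(\lambda_+-\lambda_-)_m\le\frac{t\,\|Q\lambda_+-Q\lambda_-\|}{\sqrt{\rho(Q)}}\le\frac{2t\,T_Q(t)}{\sqrt{\rho(Q)}} .$$

Now $t\le3Mr\epsilon$, so Lemma 1(c) gives $T_Q(t)\le\omega_Q(6M\epsilon)$. Therefore

$$2D\le\frac{12Mr\epsilon\,\omega_Q(6M\epsilon)}{\sqrt{\rho(Q)}},$$

and the test accepts under (2). The last claim follows from $\omega_Q(6M\epsilon)\le6M\epsilon\,\kappa(Q)$ and $\sqrt{72}<9$. ∎

### D. Proof of Theorem 2

We build a network with $k$ stages. Each stage multiplies its input by $L$ if the input encodes a satisfying assignment, and erases it if the formula is unsatisfiable. We then embed the network in an MGDA subproblem, so that tilts act as biases on its gates.

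**Step 1: the network.** Fix an integer $k\ge7$. The network has $n:=2N+5kN$ gates. Let $L$ be an integer with

$$L\ge4n(8N^2)^{3k}. \tag{4}$$

Each gate has a layer and a linear form in the gates of earlier layers. In the table, $i$ ranges over the $2N$ literals, $C$ over the $N$ clauses, and $j$ over $1,\dots,k$.

| Gate | Layer | Linear form |
|---|---|---|
| $X_{0,i}$ | $0$ | $0$ |
| $A_{j,i}$ | $3j-2$ | $X_{j-1,i}-X_{j-1,\neg i}$ |
| $U_{j,C}$ | $3j-1$ | $\frac1N\sum_iA_{j,i}-\sum_{i\in C}A_{j,i}$ |
| $X_{j,i}$ | $3j$ | $L\big(A_{j,i}-N\sum_CU_{j,C}\big)$ |

Let $W\in\mathbb R^{n\times n}$ have these forms as its rows. Each row has $\ell_1$ norm at most $L(N^2+1)$.

Set $M:=2n+1$, and split vectors in $\mathbb R^M$ into blocks of sizes $1,n,n$. A *bias* is a vector $\theta=(0,\theta^0,\theta^1)\in\mathbb R^M$. Its *state* $y=y(\theta)\in\mathbb R^n$ is defined layer by layer through

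$$y_v=\max\{\theta_v^0,\ (Wy)_v+\theta_v^1\}. \tag{5}$$

We use the name of a gate also for its value. Define $B:=[\,0,\ I,\ I-W^\top]\in\mathbb R^{n\times M}$ and the *slack*

$$\sigma(\theta):=B^\top y-\theta=(0,\ y-\theta^0,\ y-Wy-\theta^1).$$

By (5), the slack is nonnegative, and at least one of the two slack coordinates of each gate is zero.

Finally, let $\nu\in(0,1]$ be a scale to be chosen below. For a gate $v$ in layer $l$, put

$$c_v:=\frac{\nu}{2n}\,(8N^2)^{-l}L^{-\lfloor l/3\rfloor}.$$

**Lemma 3 (Properties of the network).**

(a) If $\varphi$ is unsatisfiable, then $\|y(\theta)\|\le L^2\|\theta\|_\infty$ for every bias $\theta$.

(b) If $\varphi$ is satisfiable, then some bias $\theta_{\rm sat}=(0,\theta^0,0)$ with $\theta^0\in\{0,1\}^n$ has $\|y(\theta_{\rm sat})\|_\infty=L^k$.

(c) For every bias $\theta$ and every $z\in\mathbb R^n$ with $\|z\|_\infty\le\nu L^{-k-1}$, there is $\lambda\in\Delta^M$ with
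$$B\lambda=c+z,\qquad\langle\sigma(\theta),\lambda\rangle=0,\qquad\lambda_1\ge1-\nu .$$

*Proof.* **(a)** Let $\tau=\|\theta\|_\infty$. Every gate is at least $-\tau$.

Fix $j$. For each variable, declare false one literal $i$ with $X_{j-1,i}\le X_{j-1,\neg i}$, and declare its negation true. Every false literal has $A_{j,i}\le\tau$. Since $\varphi$ is unsatisfiable, some clause $C_0$ contains only false literals. With $\Sigma:=\sum_iA_{j,i}$, we get $U_{j,C_0}\ge\Sigma/N-4\tau$. Therefore

$$\sum_CU_{j,C}\ge\frac\Sigma N-(N+3)\tau,\qquad A_{j,i}\le\Sigma+2N\tau\quad\text{for all }i .$$

The form of $X_{j,i}$ is thus at most $L(N^2+5N)\tau\le4N^2L\tau$. It follows that $|X_{j,i}|\le5N^2L\tau$, and this bound also holds for $j=0$.

The table then gives $|A_{j,i}|\le11N^2L\tau$ and $|U_{j,C}|\le56N^2L\tau$. By (4), $\|y\|\le56nN^2L\tau\le L^2\tau$.

**(b)** Fix a satisfying assignment. Let $\theta^0$ equal $1$ at the gates $X_{0,i}$ with $i$ true, and $0$ elsewhere. Suppose that $X_{j-1,i}$ equals $L^{j-1}$ for true $i$ and $0$ for false $i$, as it does when $j=1$. Then $A_{j,i}=X_{j-1,i}$ and $\frac1N\sum_iA_{j,i}=L^{j-1}$. Every clause has a true literal, so $U_{j,C}=0$ for all $C$. Hence $X_{j,i}=LX_{j-1,i}$, and the claim follows by induction.

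**(c)** Omit the factor $L$ from the forms of the $X$ gates for a moment. Then the absolute coefficients with which any one gate appears sum to at most $2N^2$. In the definition of $c$, each layer contributes a factor $(8N^2)^{-1}$, and each layer $3j$ contributes a further factor $L^{-1}$. Consequently, for every gate $u$,

$$\sum_v|W_{vu}|\,c_v\le c_u/4 . \tag{6}$$

By (4), we also have $c_u\ge2\nu L^{-k-1}\ge2|z_u|$.

For each gate $v$, choose one of its two coordinates at which the slack vanishes, and give that coordinate weight $w_v$. Let $\mathcal A$ be the set of gates whose chosen coordinate lies in the last block. The equation $B\lambda=c+z$ becomes

$$w_u=c_u+z_u+\sum_{v\in\mathcal A}W_{vu}w_v .$$

Solve this from the last layer backward. If $0\le w_v\le2c_v$ in all later layers, then the sum has absolute value at most $c_u/2$ by (6). Hence $0\le w_u\le2c_u$ as well.

It follows that $\sum_uw_u\le\nu$. Put the remaining mass on the first coordinate, where both the slack and the column of $B$ vanish. ∎

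**Step 2: the gradient matrix.** Suppose that $0<\epsilon\le L^{-2k-3}$. Set

$$r:=L^{-5},\qquad s:=L^{-2k-1},\qquad\beta:=\tfrac12rL^2\epsilon,\qquad\nu:=\beta/s .$$

The bound on $\epsilon$ gives $\nu\le r$. Let $\chi:=(0,0,\mathbf 1)\in\mathbb R^M$ and $\lambda^*:=(1-\mathbf 1^\top c,\ c,\ 0)\in\Delta^M$. Define a matrix $P$ with $p:=1+n+M$ rows by its action on the simplex:

$$P\lambda:=\Big(r+\frac\beta r\langle\chi,\lambda\rangle,\quad B\lambda-c,\quad s(\lambda-\lambda^*)\Big),\qquad\lambda\in\Delta^M .$$

The output of the reduction is $Q:=L^{-2}P$.

The columns of $P$ have norm at most $L(N^2+1)+4\le L^2/2$, so $\|Q\|_c\le\frac12$. If $\mathbf 1^\top v=0$, the last block of $Pv$ is $sv$. Therefore

$$\rho(Q)\ge L^{-4}s^2=L^{-4k-6}. \tag{7}$$

Scaling gives $\kappa(Q)=\kappa(P)$ and $\omega_Q(\epsilon)=L^{-2}\omega_P(L^2\epsilon)$. In Steps 3–5, the symbols $J_h$ and $u_h$ refer to $P$.

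The first coordinate of $P\lambda$ is at least $r$, and $P\lambda^*=(r,0,0)$. Hence $g:=g_P=(r,0,0)$ and $r_P=r$.

**Step 3: tilts act as biases.** Given a tilt $h$, define

$$\theta:=h-h_1\mathbf 1-\beta\chi,\qquad y:=y(\theta),\qquad\sigma:=\sigma(\theta),\qquad\tilde y:=(0,y,0)\in\mathbb R^p .$$

For $\lambda\in\Delta^M$, we have

$$\langle g,P\lambda-g\rangle=\beta\langle\chi,\lambda\rangle,\qquad\langle\theta,\lambda\rangle=\langle\tilde y,P\lambda-g\rangle+\langle y,c\rangle-\langle\sigma,\lambda\rangle .$$

Expanding $\frac12\|P\lambda\|^2$ around $g$ and completing the square gives

$$J_h(\lambda)=\tfrac12\|P\lambda-g-\tilde y\|^2+\langle\sigma,\lambda\rangle+\text{const},$$

where the constant does not depend on $\lambda$. Since $\sigma\ge0$, every $\lambda\in\Delta^M$ with $\langle\sigma,\lambda\rangle=0$ satisfies

$$\|u_h-g-\tilde y\|\le\|P\lambda-g-\tilde y\| . \tag{8}$$

Take $\lambda$ from Lemma 3(c). Both $\lambda$ and $\lambda^*$ put mass at most $\nu$ outside the first coordinate. Hence $\langle\chi,\lambda\rangle\le\nu\le r$ and $\|\lambda-\lambda^*\|\le2\nu$. The three blocks of $P\lambda-g-\tilde y$ therefore have norms at most $\beta$, $\|z-y\|$ and $2\beta$. We conclude that

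$$\|u_h-g-\tilde y\|\le\|z-y\|+3\beta\qquad\text{whenever }\|z\|_\infty\le\nu L^{-k-1}. \tag{9}$$

**Step 4: unsatisfiable formulas.** Let $\|h\|_\infty\le\tau$. We distinguish two cases.

*Case 1 (small tilt): $L^2\tau\le\beta$.* Here $|\theta_v^0|\le2\tau$ and $\theta_v^1\le2\tau-\beta$. For every gate,

$$(W\theta^0)_v+\theta_v^1\le\big(2L(N^2+1)+2-L^2\big)\tau\le-2\tau\le\theta_v^0 .$$

Thus $y=\theta^0$ solves (5). The first two blocks of $\sigma$ vanish, so $\langle\sigma,\lambda^*\rangle=0$. Applying (8) at $\lambda^*$ gives

$$\|u_h-g\|\le2\|y\|\le4\sqrt n\,\tau .$$

*Case 2 (large tilt): $\beta<L^2\tau$.* Here $\|\theta\|_\infty\le2\tau+\beta\le2L^2\tau$, so $\|y\|\le2L^4\tau$ by Lemma 3(a). Applying (9) with $z=0$ gives

$$\|u_h-g\|\le2\|y\|+3\beta\le5L^4\tau .$$

Together, the two cases show that $T_P(\tau)\le5L^4\tau$ for every $\tau>0$. For a radius $\epsilon'\le r$, Lemma 1(b) now gives

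$$\omega_P(\epsilon')\le\epsilon'+10L^4r\epsilon'\le2\epsilon' .$$

For $\epsilon'\ge r$, Lemma 1(a) gives $\omega_P(\epsilon')\le\sqrt3\,\epsilon'$. Hence $\kappa(Q)=\kappa(P)\le2$.

**Step 5: satisfiable formulas.** Take $h:=\beta(\theta_{\rm sat}+\chi)$. Then $\|h\|_\infty=\beta$ and $\theta=\beta\theta_{\rm sat}$. The recursion (5) is positively homogeneous, so

$$\|y\|_\infty=\beta L^k=\nu L^{-k-1}.$$

We may therefore take $z=y$ in (9). This gives $\|u_h-g\|\ge\beta(L^k-3)\ge\beta L^k/2$. Since $2\beta/r=L^2\epsilon$, Lemma 1(c) yields

$$\frac{\omega_Q(\epsilon)}\epsilon=\frac{\omega_P(2\beta/r)}{2\beta/r}\ge\frac{rL^k}4\ge L^{k-6}. \tag{10}$$

**Step 6: parameters.** Choose $k\ge7$ so that $\frac{k-6}{4k+6}\ge\frac14-\frac\eta2$, and set $L:=\lfloor\mu^{-1/(4k+6)}\rfloor$.

If $a=a(\eta)$ is large enough, then $\mu\le N^{-a}$ implies (4), and $p,M\le aN$. Since $\mu\le L^{-4k-6}$, we have $\epsilon\le\sqrt\mu\le L^{-2k-3}$ as Step 2 requires, and (7) gives $\rho(Q)\ge\mu$. For large enough $a$, we also have

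$$L^{k-6}\ge2^{-k}\mu^{-1/4+\eta/2}>\mu^{-1/4+\eta}.$$

Step 4 now proves part (a), and (10) proves part (b). All entries of $Q$ are rational and computable in polynomial time. ∎

### E. Proof of Theorem 3

We use the following case of [22, Theorem 3.5]. The mean of $b$ independent centered Euclidean vectors of norm at most $2$ has norm at least $\epsilon$ with probability at most $2e^{-b\epsilon^2/8}$.

Let $\mathcal G$ be the event that $\|Q_j-\bar Q\|_c\le\epsilon_j$ in every round that is run. A union bound over columns and rounds gives $\Pr(\mathcal G^c)\le2MRe^{-H}\le\delta^2/8$.

**Accuracy.** On $\mathcal G$, the error upon stopping in round $j$ is at most $\omega_{Q_j}(\epsilon_j)$. If the test accepted, this is at most $\delta/2$ by soundness. If $j=R$, it is at most $\sqrt{3\epsilon_R}\le\delta/2$ by Lemma 1(a). The error never exceeds $2$, so

$$\mathbb E\|\hat d-d_{\bar Q}\|^2\le\delta^2/4+\delta^2/2\le\delta^2 .$$

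**Batch size.** The first $j$ rounds use $O(H\epsilon_j^{-2})$ draws, and $H=O(\log(M/\delta))$. Taking $j=R$ gives the general bound. If the test accepts in every round with $\epsilon_j\le\epsilon_*$, where $\epsilon_*<1$, then $|Z|=O(H\epsilon_*^{-2})$.

On $\mathcal G$, the triangle inequality through $d_{\bar Q}$ gives, for every radius $\epsilon'$,

$$\omega_{Q_j}(\epsilon')\le\omega_{\bar Q}(\epsilon'+\epsilon_j)+\omega_{\bar Q}(\epsilon_j)\le\kappa(\epsilon'+2\epsilon_j). \tag{11}$$

The exact test therefore accepts once $\epsilon_j\le\delta/(6\kappa)$. This proves (b).

For (a), we may assume $\mu\ge\delta^4$, since otherwise the general bound is stronger. Set

$$\epsilon_*:=\frac{\delta\mu^{1/4}}{28M\sqrt\kappa}\le\frac{\sqrt\mu}{28M}.$$

Suppose that $\mathcal G$ holds and $\epsilon_j\le\epsilon_*$. Then $\sqrt{\rho(Q_j)}\ge\sqrt\mu-\sqrt M\epsilon_j\ge\sqrt\mu/2$. Also $r_{Q_j}\le1$, and (11) gives $\omega_{Q_j}(6M\epsilon_j)\le7M\kappa\epsilon_j$. The right side of (2) is thus at most

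$$2+\sqrt{168}\,M\sqrt\kappa\,\mu^{-1/4}\le14M\sqrt\kappa\,\mu^{-1/4}\le\frac\delta{2\epsilon_j}.$$

So the probing test accepts, which proves (a). ∎

### F. Proof of Theorem 4

The statements become stronger when $\eta$ decreases. They also become stronger when $(\gamma,\eta)$ is replaced by $(\gamma',\eta/2)$, where $\gamma'>0$ and $\gamma-\eta\le\gamma'<\gamma$. We may therefore assume that $\gamma$ and $\eta$ are rational and that $\gamma+\eta\le4$.

Suppose that the conclusion of (a) or (b) fails for all sufficiently small $\delta$. We use the sampler to decide a formula $\varphi$ with $N$ variables and $N$ clauses.

**The simulated law.** Apply Theorem 2 with $\eta/(8\gamma)$ in place of $\eta$, and with

$$\mu:=\delta^\gamma,\qquad\epsilon:=\delta^{1+\gamma/4-\eta/4}\le\sqrt\mu .$$

Here $1/\delta$ is a power of two for which $\mu$ and $\epsilon$ are rational. We take it polynomial in $N$, and large enough that the assumed failure applies, that $\mu\le N^{-a}$ and $p,M\le\delta^{-\eta}$, and that

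$$\delta^{-\eta/8}\ge10,\qquad K_\delta(2pM\epsilon)^2=4p^2M^2\delta^{\eta/2}\le\frac1{200},\qquad 2pM\epsilon\le1 . \tag{12}$$

Let $Q$ be the resulting matrix. Let $\mathcal D$ be the uniform law on the $2pM$ matrices $Q\pm\frac12e_ie_m^\top$. This is a gradient law with mean $Q$, and it can be sampled without knowing whether $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, then $\mathcal D\in\mathcal C_\delta$.

Run the sampler on $\mathcal D$, and abort if it requests more than $K_\delta$ draws. This takes time polynomial in $N$. Let $\mathcal H$ be the event that the run is not aborted.

**A nearby law.** Suppose that $\varphi$ is satisfiable. Then $\omega_Q(\epsilon)>\delta^{1-\eta/8}\ge10\delta$. By continuity of the direction map, there is a rational matrix $E$ with

$$\|E\|_c\le\epsilon,\qquad\|d_{Q+E}-d_Q\|\ge10\delta .$$

Let $\mathcal D'$ give the matrix $Q\pm\frac12e_ie_m^\top$ the probability $(1\pm2pME_{im})/(2pM)$. This is a gradient law with mean $Q+E$. It is used only in the analysis.

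Let $\Lambda$ be the likelihood ratio of $\mathcal D'$ to $\mathcal D$ on the first $\lfloor K_\delta\rfloor$ draws. By (12),

$$\mathbb E_{\mathcal D}\Lambda^2\le\big(1+(2pM\epsilon)^2\big)^{K_\delta}\le1.01 . \tag{13}$$

In particular, the truncated runs under the two laws differ in total variation by at most $\frac12\sqrt{0.01}=\frac1{20}$.

**Part (a).** If $\varphi$ is unsatisfiable, the assumed failure gives $\Pr_{\mathcal D}(\mathcal H)>\frac12$.

If $\varphi$ is satisfiable, every output is at distance at least $5\delta$ from $d_Q$ or from $d_{Q+E}$. By accuracy and Markov's inequality, the first event has probability at most $\frac1{25}$ under $\mathcal D$. The second has probability at most $\frac1{25}$ under $\mathcal D'$. Intersecting both events with $\mathcal H$ and using the total variation bound gives

$$\Pr\nolimits_{\mathcal D}(\mathcal H)\le\frac1{25}+\frac1{25}+\frac1{20}<\frac14 .$$

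A constant number of runs therefore decides $\varphi$ with bounded error.

**Part (b).** Let $Y:=\|\hat d-d_Q\|^2$ on $\mathcal H$, and $Y:=4$ otherwise. This variable can be computed from the truncated run, and the full run always satisfies $\|\hat d-d_Q\|\le\sqrt Y$.

If $\varphi$ is unsatisfiable, the assumed failure gives $\mathbb E_{\mathcal D}Y\le\delta^2+4\delta^2=5\delta^2$.

If $\varphi$ is satisfiable, the bias bound under $\mathcal D'$, the Cauchy–Schwarz inequality and (13) give

$$9\delta\le\|\mathbb E_{\mathcal D'}\hat d-d_Q\|\le\mathbb E_{\mathcal D'}\sqrt Y=\mathbb E_{\mathcal D}\big[\Lambda\sqrt Y\big]\le\sqrt{1.01\,\mathbb E_{\mathcal D}Y}.$$

Hence $\mathbb E_{\mathcal D}Y\ge80\delta^2$. Since $0\le Y\le4$, averaging $O(\delta^{-4})$ runs decides $\varphi$ with bounded error.

**Conclusion.** In both parts, 3-SAT is decided in randomized polynomial time. This contradicts $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

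If the sampler has an extra factor $2^{o(M)}$ in its running time, the reduction takes time $2^{o(N)}$, because $M\le aN$. The randomized ETH asserts that 3-SAT has no bounded-error algorithm subexponential in the number of variables. By the sparsification lemma [23], it also excludes algorithms subexponential in the number of variables plus clauses. This proves the last claim. ∎
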